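\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage[scale=0.7]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{Semantic Rate-Distortion Theory for the Worst Component of a Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Ma, Li, Yuan, Ye and Zhou measure semantic distortion by comparing the conditional distributions of a meaning given the original and the reconstructed observation. Their coding theorem assumes lower semicontinuity and controls the largest expected distortion of a component. It fails for the expected largest distortion, the criterion under which it was first stated. For memoryless sources and every $k\in\{1,2,\dots,\infty\}$, we determine the minimum rate when the expected largest distortion is bounded on each set of $k$ components. The answer is a limit of single-letter expressions. It holds on standard Borel alphabets without any continuity hypothesis, under tail conditions. These conditions cover all bounded distortion measures, Kullback-Leibler divergence when meaning and observation have finite mutual information, and squared error when the variance is finite. For finite observation alphabets, the limit can be dropped if the semantic measure is lower semicontinuous, and deterministic codes suffice if it is continuous and the source is nonconstant. For the doubly symmetric binary source with total variation and Hamming distortions, we evaluate the case $k=\infty$ outside a thin strip of distortion pairs and find a jump of half a bit.
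\end{abstract}

\section{Introduction}

A semantic communication system is judged by how well it preserves the meaning $S$ behind an observation $X$. In many tasks, one badly distorted component spoils a whole message. It is therefore natural to ask how many bits are needed to protect the worst component of a sequence.

Semantic compression was treated as indirect source coding in \cite{Liu}. Later, Zhao et al.\ \cite{Zhao} proposed to compare $p_{S|X}$ with $p_{S|Y}$, where $Y$ is the reconstruction. Their distortion depends on the code through the posterior $p_{S|Y}$, which links it to rate-distortion-perception theory \cite{BM}. In that theory, Theis and Wagner \cite{TW} proved a coding theorem for arbitrary constraints on the law of each pair $(X_i,Y_i)$, and Chen et al.\ \cite{Chen} showed when deterministic codes suffice under a perception constraint.

The main theorem of \cite{Zhao} says that the minimum rate equals a single-letter function $R^I$, provided that $R^I$ is lower semicontinuous. The first version of that paper constrains the expectation of the maximum of the component distortions. Its achievability proof exchanges expectation and maximum, and the theorem is false under that definition. A later revision constrains the maximum of the expectations instead. This repairs the theorem, but leaves the original problem unsolved.

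The original criterion depends on the joint law of all components, so \cite{TW,Chen} do not cover it. The closest results we know concern a single distortion measure that does not depend on the code. Koga and Yamamoto \cite{KY} found the variable-length rate $(1-\epsilon)H(X)$ at block error probability $\epsilon$. Kostina, Polyanskiy and Verd\'u \cite{KPV} refined this and treated excess-distortion probability.

In this paper, we solve a family of problems indexed by $k$, in which $k=1$ is the revised problem and $k=\infty$ is the original one. Under tail conditions, and with no semicontinuity hypothesis, the minimum rate is a limit of single-letter expressions. The case $k=1$ of this formula is essentially contained in \cite{TW,Zhao}. Our main contribution is the formula and its converse for $2\le k\le\infty$. The usual converse averages over the components, which is not allowed here because averaging changes the posteriors. We extract one component and keep its law intact.

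Section 2 sets up the problem, and Section 3 states the coding theorems. Section 4 treats the binary case, and Section 5 concludes. The proofs are in the appendices.

\section{Problem Formulation}

\subsection{System Model}

We use the model of \cite{Zhao}. The sets $\mathcal S,\mathcal X,\mathcal Y$ are standard Borel spaces, and the pairs $(S_i,X_i)$ are i.i.d.\ with law $p_{S,X}$. A code of length $n$ produces
\[
W_n=f_n(X^n,U_{1,n})\in\mathbb N^+,\qquad Y^n=g_n(W_n,U_{2,n})\in\mathcal Y^n,
\]
where the pair of real random variables $(U_{1,n},U_{2,n})$ is independent of $(S^n,X^n)$. The code is \emph{deterministic} if it uses neither of them.

The measures $d_p:\mathcal P(\mathcal S)^2\to[0,\infty]$ and $d_o:\mathcal X\times\mathcal Y\to[0,\infty]$ are measurable. A \emph{test channel} $p_{Y|X}$ defines a Markov chain $S-X-Y$, with semantic and symbolic distortions
\[
\xi_p=d_p(p_{S|X},p_{S|Y}),\qquad \xi_o=d_o(X,Y).
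\]
Both are functions of $(X,Y)$, and these functions are determined by the law of $(X,Y)$. For a code, $\xi_{p,i}$ and $\xi_{o,i}$ denote the distortions of the test channel $p_{Y_i|X_i}$.

The index $a$ always ranges over $\{p,o\}$. We write $D=(D_p,D_o)\in[0,\infty)^2$ and $D+\epsilon=(D_p+\epsilon,D_o+\epsilon)$. Logarithms are binary, $h_2$ is the binary entropy, and $\inf\emptyset=\infty$.

\subsection{How to Measure the Distortion of a Sequence?}

The order of expectation and maximum matters.

\textbf{Example 1:} Let $X$ be a uniform bit, let $d_o$ be Hamming distortion, and let $d_p=0$. The constraint $\max_iE\xi_{o,i}\le1/4$ needs rate $1-h_2(1/4)\approx0.19$. The constraint $E\max_i\xi_{o,i}\le1/4$ bounds the block error probability and needs rate $3/4$, by \cite{KY} or by Theorem \ref{binary} below.

The next definition contains both criteria.

\begin{definition} Sequence Distortion of Order $k$:
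For $k\in\{1,2,\dots,\infty\}$ and a code of length $n$, let
\[
\Delta^{(k)}_{a,n}=\max_{A\subseteq\{1,\dots,n\},\ |A|=\min\{k,n\}}E\max_{i\in A}\xi_{a,i}.
\]
\end{definition}

\subsection{Mathematical Formulation}

\begin{definition} Operational Function of Order $k$:
A triple $(R,D)$ is achievable at order $k$ if some sequence of codes satisfies
\[
\limsup_{n\to\infty}H(W_n)/n\le R,\qquad \limsup_{n\to\infty}\Delta^{(k)}_{a,n}\le D_a\quad(a=p,o).
\]
We let $R^O_k(D)$ be the infimum of the $R$ for which $(R,D)$ lies in the closure of the set of such triples.
\end{definition}

For a random variable $\xi\ge0$ and a finite-valued $T$, put
\[
M_k(\xi|T)=E\int_0^\infty\big(1-P(\xi\le u\,|\,T)^k\big)\,du,\qquad M_\infty(\xi|T)=\lim_{k\to\infty}M_k(\xi|T).
\]
For finite $k$, this is the expected maximum of $k$ copies of $\xi$ that are conditionally i.i.d.\ given $T$. By monotone convergence, $M_\infty(\xi|T)$ is the mean over $t$ of the essential supremum of $\xi$ given $T=t$. We call that supremum the \emph{peak} of $\xi$ at $t$.

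\begin{definition} Information Function of Order $k$:
A mixed test channel is a triple $(T,X,Y)$ in which $X\sim p_X$ and the mode $T$ is finite-valued and independent of $X$. Its distortions $\xi_a$ are those of the marginal channel $p_{Y|X}$. Taking the infimum over mixed test channels, let
\begin{equation}\label{RI}
R^I_k(D)=\inf\big\{I(X;Y|T):\ M_k(\xi_p|T)\le D_p,\ M_k(\xi_o|T)\le D_o\big\}.
\end{equation}
\end{definition}

\textbf{Remark:} The posterior in $\xi_p$ is not conditioned on $T$, so the modes interact and \eqref{RI} is not ordinary time sharing. For $k=1$ a constant mode is optimal, since $M_1(\xi|T)=E\xi$ and $I(X;Y|T)=I(X;Y,T)\ge I(X;Y)$. Thus $R^I_1$ is the function $R^I$ of \cite{Zhao}.

\section{Semantic Rate-Distortion Theory}

The feasible set in \eqref{RI} grows with $D$ and shrinks with $k$. This gives our first observation.

\begin{proposition} Monotonicity:
$R^I_k(D)$ is nonincreasing in $D_p$ and $D_o$, and nondecreasing in $k$. Hence
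\begin{equation}\label{Rbar}
\overline R_k(D)=\lim_{j\to\infty}R^I_{\min\{j,k\}}(D+1/j)
\end{equation}
exists as a nondecreasing limit, and $\overline R_k(D)\le R^I_k(D)$.
\end{proposition}

Achievability needs no assumption.

\begin{theorem}\label{ach}
$R^O_k(D)\le\overline R_k(D)$ for all $k\le\infty$ and all $D$.
\end{theorem}

The code draws one mode for the whole block and then applies the Poisson functional representation \cite{LE}, the tool used in \cite{TW,Zhao}. See Appendix A.

We call the setting \emph{Euclidean} if $\mathcal X\subseteq\mathcal Y=\mathbb R^m$, $d_o(x,y)=\|x-y\|^r$ with $r>0$, and $E\|X\|^r<\infty$. The converse uses two tail conditions.
\begin{itemize}
\item[(C1)] The variables $\xi_p$ of all test channels form a uniformly integrable family.
\item[(C2)] Either $d_o$ is bounded or the setting is Euclidean.
\end{itemize}

\begin{theorem}\label{main}
If (C1) and (C2) hold, then
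\[
R^O_k(D)=\overline R_k(D)\qquad\text{for all }k\in\{1,2,\dots,\infty\}\text{ and all }D.
\]
For $k=1$ neither condition is needed.
\end{theorem}

The proof is in Appendix B. It builds the mode from the quantized distortions of a few random components. The idea that such conditioning makes other components nearly independent is known as pinning or correlation rounding \cite{Mon,RT}.

\textbf{Remark:} If $R^I$ is lower semicontinuous, then $\overline R_1=R^I$, and we recover the revised theorem of \cite{Zhao}. In general the limit \eqref{Rbar} is necessary. Let $S=X$ be a uniform bit, $\mathcal Y=[0,1]$, $d_o(x,y)=y$, and let $d_p$ be total variation (TV) distance. Then $R^I_k(0,0)=\infty$, whereas $Y=X/j$ shows that $\overline R_k(0,0)\le1$.

The next proposition, proved in Appendix C, verifies (C1) for common measures.

\begin{proposition}\label{tail} Uniform Integrability:
Condition (C1) holds if $d_p$ is bounded. It also holds if $d_p(\mu,\nu)=D_{KL}(\mu\|\nu)$ and $I(S;X)<\infty$.
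\end{proposition}

We now remove the limit in two settings. When $\mathcal X$ is finite, we delete the letters of probability zero and put
\[
\rho_x(\pi)=d_p\Big(p_{S|x},\sum_{x'}\pi(x')p_{S|x'}\Big)\quad\text{on }\{\pi\in\mathcal P(\mathcal X):\pi(x)>0\},
\]
so that $\xi_p=\rho_X(p_{X|Y})$.

\begin{theorem}\label{finite}
Let $\mathcal X$ and $\mathcal Y$ be finite, and let every $\rho_x$ be lower semicontinuous. For all $k\le\infty$ and all $D$, the following hold.
\begin{itemize}
\item[(a)] $R^O_k(D)=R^I_k(D)$. If this value is finite, \eqref{RI} has a minimizer with at most $|\mathcal X|(|\mathcal Y|-1)+4$ modes.
\item[(b)] If the value is finite, every $\rho_x$ is continuous and $|\mathcal X|\ge2$, then deterministic codes achieve $(R^I_k(D),D)$.
\end{itemize}
\end{theorem}

\textbf{Remark:} Part (a) covers every $f$-divergence. Even at $k=1$ it assumes less than \cite[Proposition 2]{Zhao}, which needs a finite $\mathcal S$, continuity, and a regularity condition at the boundary.

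\begin{theorem}\label{euclid}
In the Euclidean setting, $R^O_k(D)=R^I_k(D)$ in each of the following cases.
\begin{itemize}
\item[(a)] $k<\infty$, (C1) holds, and $R^I_k(D')<\infty$ for some $D'$ with $D'_p<D_p$ and $D'_o<D_o$.
\item[(b)] $k\le\infty$, $D_p,D_o>0$, $\mathcal S$ is finite, and $d_p$ is real-valued and continuous with $d_p(\mu,\mu)=0$ for all $\mu$.
\end{itemize}
\end{theorem}

These two theorems are proved in Appendices D and E.

\section{Semantic Rate Distortion Function for Binary Case}

We return to the example of \cite{Zhao}. All three alphabets are $\{0,1\}$, $S$ is uniform, and $P(X=S|S)=q\ne1/2$. The measure $d_p$ is TV distance, and $d_o$ is Hamming distortion. Put $C=|1-2q|$ and $\delta=D_p/C$. The following result is proved in Appendix F.

\begin{theorem}\label{binary}
Let $0\le D_o\le1$.
\begin{itemize}
\item[(a)] If $\delta<1/2$, then
\[
R^O_\infty(D)=1-\max\big\{\lambda h_2(e):\ 0\le\lambda\le\min\{D_o,\tfrac12\},\ 0\le e\le\tfrac12,\ \lambda+\lambda e(1-2\lambda)\le\delta\big\}.
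\]
\item[(b)] If $\delta\ge D_o(2-D_o)/(1+D_o)$, then $R^O_\infty(D)=1-D_o$.
\end{itemize}
\end{theorem}

The pairs not covered lie in the strip $1/2<D_o<1$, $1/2\le\delta<4-2\sqrt3\approx0.536$. There, Theorem \ref{finite} still gives the rate as a minimum over channels with six modes.

Take $D_o=1$, so that only the semantic constraint is active. In (a) we have $\lambda\le\delta$, so the rate is at least $1-\delta$. At $\delta=0.4$ this is $0.6$, while the formula of \cite[Theorem 3]{Zhao} gives about $0.15$. As $\delta\uparrow1/2$, the choice $e=1/2$, $\lambda\uparrow1/2$ shows that the rate tends to $1/2$. At $\delta=1/2$ it is $0$, by (b). The rate therefore jumps by half a bit and is not convex.

\textbf{Remark:} Different orders give different functions. Let $D_p\ge C$, which makes the semantic constraint vacuous. The condition $I(X;Y|T)=0$ forces error probability $1/2$ in every mode. By Theorem \ref{finite}(a), $R^O_k(D)=0$ exactly when $D_o\ge1-2^{-k}$.

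\section{Conclusion}

Under (C1) and (C2), we determined the minimum rate that controls the expected worst semantic and symbolic distortions on every set of $k$ components. The formula contains the revised theorem of \cite{Zhao} and gives the correct rate for its original criterion. One auxiliary variable, held fixed over the block, accounts for the difference. For general alphabets and $k\ge2$, we leave open how far the tail conditions can be weakened.

\begin{appendices}

\section{Proof of Theorem \ref{ach}}

We use the following result from the proof of \cite[Theorem 1]{LE}.

\begin{lemma}[Li and El Gamal]\label{pfr}
If $I(X;Y)<\infty$, there are a random element $U$ independent of $X$, an index $K=K(X,U)\in\mathbb N^+$ and a map $g$ such that $(X,g(K,U))\sim p_{X,Y}$ and $E\log K\le I(X;Y)+2$. Moreover, every random positive integer $K$ satisfies
\begin{equation}\label{ent}
H(K)\le E\log K+\log(E\log K+1)+1.
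\end{equation}
\end{lemma}

Assume $\overline R_k(D)<\infty$. For each $n$, choose a mixed test channel with
\[
M_{\min\{n,k\}}(\xi_a|T)\le D_a+1/n,\qquad I(X;Y|T)\le\overline R_k(D)+1/n.
\]
The shared randomness consists of $T$ and, given $T=t$, the element $U$ of Lemma \ref{pfr} for $p_{X,Y|T=t}^{\otimes n}$. It takes values in a standard Borel space, so one real number can represent it. The encoder sends $K$. Since $E\log K\le nI(X;Y|T)+2$, inequality \eqref{ent} gives $\limsup H(K)/n\le\overline R_k(D)$.

Each $(X_i,Y_i)$ has law $p_{X,Y}$, so $\xi_{a,i}=\xi_a(X_i,Y_i)$. These pairs are i.i.d.\ given $T$. Hence $\Delta^{(k)}_{a,n}=M_{\min\{n,k\}}(\xi_a|T)\le D_a+1/n$. \hfill$\square$

\section{Proof of Theorem \ref{main}}

The tail conditions enter only through the next lemma.

\begin{lemma}\label{trunc}
Assume (C1) and (C2), and let $B,\epsilon>0$. There is $L\ge1$ with the following property. For every test channel with $E\xi_o\le B$, there is a measurable $\psi:\mathcal Y\to\mathcal Y$ such that the distortions $\xi'_a$ of $(X,\psi(Y))$ satisfy
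\[
E\big(\xi'_a-\min\{\xi_a,L\}\big)^+\le\epsilon.
\]
\end{lemma}

\textbf{Proof:} If $d_o$ is bounded, let $\psi$ be the identity and use (C1).

In the Euclidean setting, let $F=\{\|Y\|>\ell\}$. Then $P(F)\le2^r(B+E\|X\|^r)/\ell^r$. Choose $y_0$ with $\|y_0\|\le1$ and $P(Y=y_0)=0$. Put $\psi(y)=y_0$ if $\|y\|>\ell$, and $\psi(y)=y$ otherwise. Outside $F$, the output and its posterior are almost surely unchanged. So the expectation in the lemma is at most
\[
E[\xi'_a1_F]+E[(\xi_a-L)^+1_{F^c}].
\]
By (C1) and the bound $\xi'_o\le(\|X\|+1)^r$ on $F$, one value of $\ell$ makes the first term at most $\epsilon/2$ for all the channels considered. By (C1) and the bound $\xi_o\le(\|X\|+\ell)^r$ outside $F$, one value of $L$ then does the same for the second term. \hfill$\square$

\medskip
Let $k$ be finite, let $(R,D)$ be achievable at order $k$, and fix $\epsilon\in(0,1)$. We show that
\begin{equation}\label{goal}
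R^I_k\big(D+(k+4)\epsilon\big)\le R+3\epsilon.
\end{equation}
For all large $n$, the code satisfies $H(W_n)\le n(R+\epsilon)$ and $\Delta^{(k)}_{a,n}\le D_a+\epsilon$.

\textbf{Step 1: Many components have a small rate.} Put $r_i=I(X_i;Y^n,X^{i-1})$. Since the $X_i$ are independent,
\[
\sum_ir_i=I(X^n;Y^n)\le I(X^n;W_n,U_{2,n})=I(X^n;W_n|U_{2,n})\le n(R+\epsilon).
\]
Thus $G=\{i:r_i\le R+2\epsilon\}$ has at least $n\epsilon/(R+2\epsilon)$ elements. If $k=1$, any $i\in G$ with a constant mode proves \eqref{goal}, without tail conditions. From now on, assume (C1) and (C2).

\textbf{Step 2: Pinning.} Take $L$ from Lemma \ref{trunc} with $B=D_o+1$, and define
\[
Z_{a,i}=\epsilon\big\lfloor\min\{\xi_{a,i},L\}/\epsilon\big\rfloor,\qquad Z_i=(Z_{p,i},Z_{o,i}).
\]
Each $Z_i$ takes at most $N=(1+L/\epsilon)^2$ values. Let $\kappa=2k-1$. Choose an integer $b$ with $3\kappa(\log N)/b\le(\epsilon/L)^2$, and put $c=b\kappa\log N$. These constants do not depend on $n$, so we may assume $|G|>b\kappa$.

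Let $j_1,j_2,\dots$ be a uniformly random ordering of $G$. Let $\eta_l$ be the average of $H(Z_{j_{l+1}}|Z_{j_1},\dots,Z_{j_l})$ over orderings. By symmetry, and because conditioning reduces entropy, $\log N\ge\eta_0\ge\eta_1\ge\dots\ge0$. Hence some $l\in\{0,\kappa,\dots,(b-1)\kappa\}$ satisfies $\eta_l-\eta_{l+\kappa}\le(\log N)/b$. For this $l$ and each ordering, put
\begin{gather*}
T=(Z_{j_1},\dots,Z_{j_l}),\qquad J=\{j_{l+1},\dots,j_{l+\kappa}\},\\
\Gamma=\sum_{i\in J}H(Z_i|T)-H(Z_J|T),\qquad e_i=I(X_i;T)+I(X_i;T|X^{i-1},Y^n).
\end{gather*}
By the chain rule, the average of $\Gamma$ is $\sum_{s=0}^{\kappa-1}(\eta_l-\eta_{l+s})\le\kappa(\log N)/b$. Also, $T$ takes at most $2^c$ values, so
\[
\sum_{i=1}^ne_i\le I(X^n;T)+I(X^n;T|Y^n)\le2c.
\]
Given $j_1,\dots,j_l$, each later index is uniform on the rest of $G$. The average of $\sum_{i\in J}e_i$ is therefore at most $2\kappa c/(|G|-b\kappa)$. By Markov's inequality, we can fix an ordering for which
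\begin{equation}\label{pin}
\Gamma\le(\epsilon/L)^2,\qquad \sum_{i\in J}e_i\le\delta_n:=\frac{6\kappa c}{|G|-b\kappa}.
\end{equation}
Note that $\delta_n\to0$.

\textbf{Step 3: One component meets both constraints.} The quantity $\Gamma$ is the KL divergence from $p_{T,Z_J}$ to $p_T\prod_{i\in J}p_{Z_i|T}$. By Pinsker's inequality, these laws are within $\epsilon/L$ in TV distance. Write $F_{a,i}(u)=P(Z_{a,i}\le u|T)$. For every $A\subseteq J$ with $|A|=k$,
\[
D_a+\epsilon\ \ge\ E\max_{i\in A}Z_{a,i}\ \ge\ E\int_0^L\Big(1-\prod_{i\in A}F_{a,i}(u)\Big)du-\epsilon\ \ge\ \frac1k\sum_{i\in A}M_k(Z_{a,i}|T)-\epsilon.
\]
The last step is the AM--GM inequality $\prod_{i\in A}F_{a,i}\le\frac1k\sum_{i\in A}F_{a,i}^k$. So for each $a$, at most $k-1$ indices in $J$ have $M_k(Z_{a,i}|T)>D_a+2\epsilon$. Since $|J|=2k-1$, some $i\in J$ satisfies
\[
M_k(Z_{a,i}|T)\le D_a+2\epsilon\quad\text{for both }a.
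\]
Fix this $i$ and drop it from the notation for $X_i,Y_i,Z_{a,i},\xi_{a,i}$. By \eqref{pin},
\[
I(X;T)\le\delta_n,\qquad I(X;Y,T)\le r_i+e_i\le R+2\epsilon+\delta_n.
\]

\textbf{Step 4: The mode is made independent of $X$.} Given $X=x$, use a maximal coupling of $p_{T|x}$ and $p_T$ to generate $T'$ from $T$. Then $T'\sim p_T$, $T'$ is independent of $X$, and the law of $(X,Y)$ is unchanged. Pinsker's inequality gives $\tau:=P(T'\ne T)\le\sqrt{\delta_n}$. By Fano's inequality,
\[
I(X;Y|T')=I(X;Y,T')\le I(X;Y,T)+H(T'|T)\le R+2\epsilon+\delta_n+h_2(\tau)+\tau c.
\]
Since $p_{T'}=p_T$ and $v\mapsto v^k$ is $k$-Lipschitz on $[0,1]$,
\[
|M_k(Z_a|T')-M_k(Z_a|T)|\le k\int_0^L\sum_t\big|P(Z_a\le u,T'=t)-P(Z_a\le u,T=t)\big|\,du\le2kL\tau.
\]
For large $n$ we obtain $I(X;Y|T')\le R+3\epsilon$ and $M_k(Z_a|T')\le D_a+3\epsilon$.

\textbf{Step 5: The truncation is removed.} Since $E\xi_o\le D_o+1$, Lemma \ref{trunc} supplies a map $\psi$. The triple $(T',X,\psi(Y))$ is a mixed test channel with $I(X;\psi(Y)|T')\le R+3\epsilon$. Its distortions satisfy
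\[
\xi'_a\le Z_a+\epsilon+\big(\xi'_a-\min\{\xi_a,L\}\big)^+.
\]
The maximum of $k$ copies of the last term is at most their sum. Hence $M_k(\xi'_a|T')\le D_a+4\epsilon+k\epsilon$, which proves \eqref{goal}.

Finally, let $k\le\infty$, and let $(R,D)$ lie in the closure of the achievable set. For every $\epsilon>0$ and every $j$, the triple $(R+\epsilon,D+\epsilon)$ is achievable at order $k$, and hence at order $\min\{j,k\}$. Applying \eqref{goal} at that order and letting $\epsilon\to0$ gives $R^I_{\min\{j,k\}}(D+1/j)\le R$. Thus $\overline R_k(D)\le R^O_k(D)$, and Theorem \ref{ach} gives equality. \hfill$\square$

\section{Proof of Proposition \ref{tail}}

The bounded case is immediate. In the KL case, $I(S;Y)\le I(S;X)<\infty$ for every test channel. So the information densities $\imath_X$ of $(S,X)$ and $\imath_Y$ of $(S,Y)$ exist and are integrable. Since $S-X-Y$ is a Markov chain,
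\[
\xi_p=E[\imath_X-\imath_Y|X,Y]\le E[\imath_X^++\imath_Y^-|X,Y].
\]
The law of $\imath_X^+$ does not depend on the channel. A change of measure gives $P(\imath_Y<-u)\le2^{-u}$. The variables $\imath_X^++\imath_Y^-$ are therefore uniformly integrable, and so are their conditional expectations. \hfill$\square$

\section{Proof of Theorem \ref{finite}}

\textbf{(a)} Theorem \ref{ach} gives $R^O_k\le R^I_k$. Suppose that $R=R^O_k(D)<\infty$. Replacing each $d_a$ by $\min\{d_a,j\}$ cannot increase the operational function. Theorem \ref{main}, applied to these bounded measures, gives a mixed test channel $p^{(j)}$ with distortions $\xi^{(j)}_a$ such that
\[
I(X;Y|T)\le R+1/j,\qquad M_{\min\{j,k\}}\big(\min\{\xi^{(j)}_a,j\}\,\big|\,T\big)\le D_a+1/j.
\]
With the functions $\xi^{(j)}_a$ held fixed, these three quantities and $p_{Y|X}$ are averages over the modes. Together they form a vector of dimension $|\mathcal X|(|\mathcal Y|-1)+3$. By Carath\'eodory's theorem, we can preserve this vector while reweighting onto at most $|\mathcal X|(|\mathcal Y|-1)+4$ modes. Since $p_{Y|X}$ is preserved, so are the functions $\xi^{(j)}_a$.

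Along a subsequence, $p^{(j)}$ converges to a mixed test channel $p$ with $I(X;Y|T)\le R$. If $p(x,y)>0$, then $p^{(j)}_{X|y}\to p_{X|y}$, and the limit gives positive mass to $x$. Lower semicontinuity yields $\liminf_j\min\{\xi^{(j)}_a(x,y),j\}\ge\xi_a(x,y)$. For finite $l\le k$,
\[
M_l(\xi_a|T)=\sum_{t,x^l,y^l}p(t)\Big(\prod_{s=1}^lp(x_s,y_s|t)\Big)\max_{s\le l}\xi_a(x_s,y_s),
\]
where only terms of positive weight are included. Each term is at most the lower limit of the corresponding truncated term for $p^{(j)}$. Hence $M_l(\xi_a|T)\le D_a$. Taking $l=k$, or $l\to\infty$ if $k=\infty$, shows that $p$ is feasible in \eqref{RI}. This proves (a).

\textbf{(b)} Take a minimizer $(T,X,Y)$, and let $\Sigma$ be its support. Both distortions are finite on $\Sigma$. Put $l=k$ if $k<\infty$, and $l=1$ otherwise. Build the code of Appendix A from this channel. A value $u$ of the shared randomness determines a mode $t(u)$, an index $K(x^n,u)$ and an output $y^n(x^n,u)$. After discarding a null set of $u$, we have $(t(u),x_i,y_i(x^n,u))\in\Sigma$ for all $x^n$ and $i$.

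Consider the $N_n=O(n^l)$ indicator functions $\phi(x^n,u)$ that specify a value of $(t,x_A,y_A)$ for a set $A$ of size $l$. As in \cite{LE}, Carath\'eodory's theorem replaces the law of $u$ by a law $\mu$ on at most $N_n+2$ of the retained points, preserving the means of all the $\phi$ and of $\log K$.

Now draw $u(x^n)\sim\mu$ independently for each $x^n$. Each sum $\sum_{x^n}p(x^n)\phi(x^n,u(x^n))$ has the correct mean and variance at most $p_*^n$, where $p_*=\max_xp_X(x)<1$. By Chebyshev's inequality, all these sums are within $1/n$ of their means, except with probability at most $N_nn^2p_*^n$. By Markov's inequality,
\[
\sum_{x^n}p(x^n)\log K(x^n,u(x^n))\le(1+1/n)\big(nR^I_k(D)+2\big)
\]
with probability at least $1/(n+1)$. For large $n$, we can fix a map $u(\cdot)$ with both properties.

The encoder sends $u(X^n)$ and $K(X^n,u(X^n))$. This code is deterministic. By \eqref{ent}, $H(W_n)\le nR^I_k(D)+O(\log n)$.

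Put $T_n=t(u(X^n))$. The law of $(T_n,X_A,Y_A)$ tends to $p_T\,p_{X,Y|T}^{\otimes l}$, uniformly over $|A|=l$, and $(T_n,X_i,Y_i)$ always lies in $\Sigma$. By continuity of the $\rho_x$, there are constants $\epsilon_n\to0$ with $\xi_{a,i}\le\xi_a(X_i,Y_i)+\epsilon_n$ for all $i$. For finite $k$, this gives $\Delta^{(k)}_{a,n}\le M_k(\xi_a|T)+o(1)$. For $k=\infty$, $\max_i\xi_{a,i}$ is at most $\epsilon_n$ plus the peak of $\xi_a$ at $T_n$, and the same bound follows. \hfill$\square$

\section{Proof of Theorem \ref{euclid}}

\begin{lemma}\label{right}
In the Euclidean setting, let $k\le\infty$, and let $R^I_k(D')<\infty$ for some $D'$ with $D'_a<D_a$ for both $a$. Then $\lim_{\epsilon\downarrow0}R^I_k(D+\epsilon)=R^I_k(D)$.
\end{lemma}

\textbf{Proof:} Fix $\theta\in(0,1)$, and take $\epsilon>0$ so small that $(1-\theta)(D_a+\epsilon)+\theta D'_a<D_a$ for both $a$. Let $(T_0,X,Y_0)$ be feasible for $D+\epsilon$, and let $(T_1,X,Y_1)$ be feasible for $D'$.

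For $v\in\{0,1\}$ and $\beta>0$, let $\psi_v:\mathbb R^m\to\mathbb R^m$ replace the first coordinate $\beta(z+f)$, where $z\in\mathbb Z$ and $f\in[0,1)$, by $\beta(z+(v+f)/2)$. These maps are injective, have disjoint ranges, and move points by at most $\beta$.

Draw an independent bit $V$ with $P(V=1)=\theta$. Use the mode $(V,T_V)$ and the output $\psi_V(Y_V)$. The output is equivalent to $(V,Y_V)$, so the semantic distortion is exactly that of channel $V$. Given $\gamma>0$, a small enough $\beta$ raises $\xi_o$ to at most $(1+\gamma)\xi_o+\gamma$. For small $\gamma$, the new channel is therefore feasible for $D$. Hence
\[
R^I_k(D)\le(1-\theta)R^I_k(D+\epsilon)+\theta R^I_k(D').
\]
Let $\epsilon\to0$ and then $\theta\to0$. The reverse inequality is monotonicity. \hfill$\square$

\medskip
Part (a) follows from Lemma \ref{right} and Theorem \ref{main}.

In part (b), $d_p$ is bounded and uniformly continuous, so Theorem \ref{main} applies. Fix $\gamma>0$. Choose $\eta\in(0,1)$ such that moving the second argument of $d_p$ by at most $\eta$ in TV distance changes its value by at most $\gamma$. Partition $\mathcal P(\mathcal S)$ into finitely many Borel sets of diameter at most $\eta$, and $\mathbb R^m$ into lattice cubes of diameter at most $\gamma^{1/r}$. Let $Q$ record the set containing $p_{S|X}$ and the cube containing $X$. The moment condition gives $E\log(1+\|X\|)<\infty$, and hence $H(Q)<\infty$.

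Assign distinct points $y(Q)$ to the values of $Q$, each in its own cube. The channel $Y=y(Q)$ has finite rate, and both of its distortions are at most $\gamma$. As $\gamma$ is arbitrary, Lemma \ref{right} applies at $D$. This settles finite $k$. For $k=\infty$, it remains to prove
\begin{equation}\label{repair}
R^I_\infty(D+2\gamma)\le\overline R_\infty(D).
\end{equation}

For each $j$, take a mixed test channel with $M_j(\xi_a|T)\le D_a+1/j$ and $I(X;Y|T)\le\overline R_\infty(D)+1/j$. Attach $S$ so that $S-X-(T,Y)$ is a Markov chain. Let $c_a(t)$ be the least $u\ge0$ with $P(\xi_a>u|T=t)\le j^{-1/2}$. For $u<c_a(t)$, we have $P(\xi_a\le u|T=t)^j\le\exp(-\sqrt j)$. Consequently
\[
Ec_a(T)\le\frac{D_a+1/j}{1-\exp(-\sqrt j)}=D_a+o(1).
\]
Let $F_0$ be the event that $\xi_a>c_a(T)$ for some $a$, and let $F=F_0\cup\{P(F_0|Y)>\eta\}$. By Markov's inequality, $P(F)\le2(1+1/\eta)j^{-1/2}\to0$.

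Choose the points $y(\cdot)$ outside the countable set of atoms of $Y$. Put $Y'=y(Q)$ on $F$, and $Y'=Y$ elsewhere. Then $Y'$ almost surely reveals whether $F$ occurred. On $F$, the new posterior is an average of laws within $\eta$ of $p_{S|X}$, so both new distortions are at most $\gamma$. Outside $F$, the new posterior is the law of $S$ given $Y$ and $F_0^c$, which is within $\eta$ of $p_{S|Y}$. In both cases $\xi'_a\le c_a(T)+\gamma$. Thus $M_\infty(\xi'_a|T)\le D_a+2\gamma$ for large $j$.

Let $Q_F$ equal $Q$ on $F$ and a blank symbol elsewhere. Since $Y'$ is a function of $(Y,Q_F)$,
\[
I(X;Y'|T)-I(X;Y|T)\le H(Q_F)\le h_2(P(F))+E\big[1_F\log(1/p_Q(Q))\big].
\]
The right side tends to zero because $H(Q)<\infty$. This proves \eqref{repair}. \hfill$\square$

\section{Proof of Theorem \ref{binary}}

Here $X$ is uniform and $\xi_p(x,y)=C(1-p_{X|Y}(x|y))$. By Theorem \ref{finite}, it suffices to evaluate $R^I_\infty$.

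\textbf{Lower bounds.} Take a feasible mixed test channel. Call a mode $t$ \emph{exact} if $H(X|Y,T=t)=0$, and let $\lambda$ be the total probability of the inexact modes. In an inexact mode, some $y$ occurs with both values of $x$, so the peak of $\xi_o$ is $1$. Hence $\lambda\le D_o$ and $I(X;Y|T)\ge1-\lambda\ge1-D_o$. This is the lower bound in (b).

Now let $\delta<1/2$. Some mode has semantic peak below $C/2$. It must be exact, because $\xi_p(0,y)+\xi_p(1,y)=C$. In that mode, $X=\sigma(Y)$ for a bijection $\sigma$ of $\{0,1\}$. It follows that
\[
\alpha:=\max_yP(X\ne\sigma(y)\,|\,Y=y)<1/2.
\]
Every exact mode uses both outputs, so its semantic peak is at least $C\alpha$. Every inexact mode contains a pair with $x\ne\sigma(y)$, so its semantic peak is at least $C(1-\alpha)$. Therefore
\[
\delta\ge(1-\lambda)\alpha+\lambda(1-\alpha)=\lambda+\alpha(1-2\lambda)=\tfrac12-\tfrac12(1-2\lambda)(1-2\alpha),
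\]
which forces $\lambda<1/2$.

Let $e$ be the smaller of $1/2$ and $P(X\ne\sigma(Y)\,|\,T\text{ is inexact})$, with $e=0$ if $\lambda=0$. Then $\lambda e\le\alpha$, so $\lambda+\lambda e(1-2\lambda)\le\delta$. Fano's inequality and the concavity of $h_2$ give $H(X|Y,T)\le\lambda h_2(e)$. This is the lower bound in (a).

\textbf{Upper bounds.} For (a), use the mode $Y=X$ with probability $1-\lambda$, and a binary symmetric channel with crossover probability $e$ otherwise. The marginal channel has crossover probability $\lambda e$. Thus $I(X;Y|T)=1-\lambda h_2(e)$, $M_\infty(\xi_o|T)\le\lambda$, and
\[
M_\infty(\xi_p|T)\le C\big[(1-\lambda)\lambda e+\lambda(1-\lambda e)\big]=C\big[\lambda+\lambda e(1-2\lambda)\big].
\]

For (b), use the mode $Y=X$ with probability $1-D_o$, and the mode $Y=0$ otherwise. Then $P(X=1|Y=0)=D_o/(1+D_o)$. We obtain $I(X;Y|T)=1-D_o$, $M_\infty(\xi_o|T)=D_o$, and
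\[
M_\infty(\xi_p|T)=C\,\frac{(1-D_o)D_o+D_o}{1+D_o}=C\,\frac{D_o(2-D_o)}{1+D_o}\le D_p.
\]
\hfill$\square$

\end{appendices}

\end{document}
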